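# A Sharp Current Threshold for Finite Optimal Synthesis With Side Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Salaris, Pallottino and Bicchi showed that a unicycle keeping a landmark inside a sensor cone has shortest paths of at most four arcs. We determine how strong a uniform current such a finite description can withstand. The vehicle has unit maximum speed in either gear, turns instantaneously and minimizes time. The current has speed $0<c<1$, and the cone has aperture $0<\delta\le\pi/2$. If the sensor axis makes an angle $0<\Gamma\le\pi/2$ with the heading, the threshold is
$$c^*=\cos\Gamma\,\sin(\delta/2).$$
Up to $c^*$, five arcs and one reversal suffice. Above $c^*$, there is an open set of endpoint pairs with no fastest path, on which allowing only $N$ reversals costs extra time of exact order $N^{-2}$. For a sensor pointing exactly abeam the threshold is zero, and if $c<\cos(\delta/2)$ the failure occurs from every sufficiently distant start. Only the centered sensor, $\Gamma=0$, has a finite optimal language for every $c<1$.

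## 1 Introduction

An underwater vehicle that inspects an object with a side sonar must keep it inside a cone fixed to the hull. An aerial vehicle with a fixed camera has the same task. In both cases the surrounding medium moves. It is therefore natural to ask whether the optimal maneuvers still form a finite list in a current, and up to what current speed.

Shortest paths with a centered Field-Of-View (FOV) were studied in [2] and [3]. Salaris, Pallottino and Bicchi [1] treated every orientation of the sensor and obtained a finite language of words with at most four arcs. Minimum time for a differential drive with bearing constraints was considered in [4]. The closest negative result is [5], where a vertical bound on the FOV leaves some starting points without a shortest path. None of these works includes a current. Navigation in a current with a general convex velocity set, and its consequences for nonconvex sets, is studied in [6]. Zigzags caused by forbidden headings are also familiar in terrain navigation [7]. To our knowledge, neither the threshold nor the lower bounds below were known.

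Three classical ideas enter the proofs: turnpikes and clock forms in planar time-optimal control [8], Morse's exchange argument for minimizers that cross twice [9], and the time-of-flight formula of deviated pursuit [10]. The use of scaled copies of a path follows [1] and [3]. Their other tool, rotation about the landmark, is lost in a current.

In the rest of the paper, we first show that sixteen arcs suffice for every $0<c<1$ once a single letter $Z$, an infinitely fine zigzag, is added to the alphabet. We then prove that $Z$ is needed exactly when $\Gamma>0$ and $c>c^*$, and we bound from both sides the cost of replacing it by finitely many reversals. Finally, for side sensors and currents slower than $\sin(\Gamma-\delta/2)$, we find a second sharp threshold, $c=\cos\Gamma$, above which all distant starts are affected.

## 2 Problem Definition

Place the landmark at the origin $O$ and let $(\rho,\psi)$ be the polar coordinates of the vehicle. As in [1], the bearing $\beta$ of the landmark must lie in $[\phi_1,\phi_2]$, where
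$$\phi_1=\Gamma-\delta/2,\qquad \phi_2=\Gamma+\delta/2,\qquad 0\le\Gamma\le\pi/2,\qquad 0<\delta\le\pi/2 .$$
The water flows uniformly with speed $0<c<1$, and the ray $\psi=0$ points upstream. If $\nu\in[-1,1]$ is the forward speed through the water, then
$$\dot\rho=-v_1-c\cos\psi,\qquad \rho\dot\psi=v_2+c\sin\psi,\qquad v=\nu(\cos\beta,\sin\beta).\tag{1}$$

Rotations on the spot cost nothing, as in [1], so both $\nu$ and $\beta$ are measurable controls. The resulting paths are called *feasible*. Also as in [1], paths may pass through $O$, where we allow any water velocity of norm at most one. The cost is time. At full speed this is the length traveled through the water, so $c=0$ would give the problem of [1].

We write
$$\sigma=\sin(\delta/2),\qquad m=\sin\Gamma\cos(\delta/2),\qquad c^*=\sigma\cos\Gamma ,$$
so that $\sin\phi_1=m-c^*$ and $\sin\phi_2=m+c^*$. Unless stated otherwise, $C$ and $k$ denote positive constants depending only on $\Gamma,\delta,c$. They may change from line to line.

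**Definition 1.** A feasible path has *at most $N$ reversals* if its time interval splits into $N+1$ intervals, on each of which either $\nu\ge0$ or $\nu\le0$. The infimum of the durations of such paths from $Q$ to $P$ is $T_N(Q,P)$.

**Definition 2.** A *relaxed* path solves the differential equations in (1) with $v$ in the convex hull of the feasible controls,
$$V=\{v:\ |v|\le1,\ |v_2\cos\Gamma-v_1\sin\Gamma|\le\sigma\}.$$
The infimum of the durations of relaxed paths from $Q$ to $P$ is $T(Q,P)$. The *excess* of a path is its duration minus the value of $T$ at its endpoints. A relaxed path is *optimal* if its excess is zero.

Theorem 6 will show that $T=\inf_N T_N$. Thus a fastest feasible path is the same thing as a feasible optimal path. The excess of a subpath never exceeds that of the whole path, and an optimal path never visits a point twice.

The problem has two symmetries. The *scaled path* $\gamma_\lambda(t)=\lambda\gamma(t/\lambda)$ uses the same controls as $\gamma$ and takes $\lambda$ times as long. The *mirror path* $t\mapsto-\gamma(-t)$ uses the opposite controls in reverse order and takes the same time. Both operations preserve feasibility and optimality.

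For a constant control $v=(\cos b,\sin b)$, direct differentiation gives the deviated pursuit identity
$$\dot\Lambda_b=-(1-c^2)\cos b,\qquad \Lambda_b=\rho\,\bigl(1-c\cos(\psi+b)\bigr).\tag{2}$$
Taking $b=\phi_1$ leads from any point to $O$, and the mirror maneuver leads from $O$ to any point. Hence
$$T(Q,P)\le T_1(Q,P)\le C(\rho_Q+\rho_P).\tag{3}$$

For a bounded upper semicontinuous differential inclusion with compact convex values, uniform limits of solutions are solutions [11]. This applies to relaxed paths. By the Arzelà–Ascoli theorem, an optimal relaxed path therefore exists between any two points.

We use the alphabet of [1]. An arc $E_i^\pm$ has control $\pm(\cos\phi_i,\sin\phi_i)$. An arc $S^\pm$ has constant heading, $\nu=\pm1$, and bearing strictly inside the cone except possibly at its ends. The symbol $*$ marks a reversal and is not counted as an arc.

The set $V$ has two flat sides. One joins the controls of $E_1^+$ and $E_2^-$, and the other joins those of $E_2^+$ and $E_1^-$. The new letter $Z$ denotes an arc with constant $\psi$ whose control is a fixed interior point of a flat side. Such an arc is not feasible.

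## 3 Fastest path synthesis

In this section we describe optimal relaxed paths for all the sensors and currents of Section 2.

Consider an optimal path that avoids $O$. The maximum principle [12] provides a nowhere vanishing solution $(p_\rho,p_\psi)$ of the adjoint equations such that the control maximizes the Hamiltonian almost everywhere, with constant maximum $H\ge0$. Put
$$(p_1,p_2)=(-p_\rho,\ p_\psi/\rho)=|p|(\cos\alpha,\sin\alpha),\qquad h(\alpha)=\max_{v\in V}\,(v_1\cos\alpha+v_2\sin\alpha).$$
Then $h\ge\sigma$ and $H=|p|\,(h(\alpha)+c\cos(\alpha-\psi))$.

A prime will denote $\rho\,d/dt$. The adjoint equations read
$$p_1'=-p_2(v_2+c\sin\psi),\qquad p_2'=p_2v_1+p_1c\sin\psi .$$
With the Lipschitz function $g(\alpha)=h(\alpha)\sin\alpha$, they give
$$\alpha'=g(\alpha)+c\sin\psi,\qquad \psi'=v_2+c\sin\psi,\tag{4}$$
$$\frac{d}{dt}\bigl(\rho|p|\cos\alpha\bigr)=-H\le0.\tag{5}$$
In particular, $\alpha$ is continuously differentiable.

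Six *switching angles* divide the circle of values of $\alpha$ into sectors. Inside each sector the maximizing control is unique.

| Left end of the sector | $\Gamma-\frac\pi2$ | $\phi_1$ | $\phi_2$ | $\Gamma+\frac\pi2$ | $\phi_1+\pi$ | $\phi_2+\pi$ |
|---|---|---|---|---|---|---|
| Arc | $E_1^+$ | $S^+$ | $E_2^+$ | $E_1^-$ | $S^-$ | $E_2^-$ |
| $g$ at the left end | $-c^*$ | $\sin\phi_1$ | $\sin\phi_2$ | $c^*$ | $-\sin\phi_1$ | $-\sin\phi_2$ |

In the $S$ sectors we have $v=(\cos\alpha,\sin\alpha)$, so $\alpha'=\psi'$ and the heading is indeed constant. At the two *reversal angles* $\Gamma\pm\pi/2$, a whole flat side maximizes.

Let $q(\alpha)$ be the component $v_2$ of the maximizer. It is constant on each $E$ sector and equals $g(\alpha)=\sin\alpha$ on each closed $S$ sector. At a reversal angle its one-sided limits are $g\pm m$. Thus $q$ jumps there if $\Gamma>0$, whereas it is single-valued and continuous everywhere if $\Gamma=0$.

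**Remark 1.** At a junction between the arcs of two adjacent sectors, $\alpha'$ is the mean of the two one-sided values of $\psi'$. This follows from (4) and the values of $g$ and $q$ just given.

A *phase* is a maximal time interval on which $\alpha$ avoids the jumps of $q$.

**Proposition 1.** *In a phase, either $\psi$ is constant or $\psi'$ is bounded away from zero. In the second case, $\alpha$ crosses each switching angle it meets transversally, in the direction given by the sign of $\psi'$.*

*Proof.* The function $w=\psi'=q(\alpha)+c\sin\psi$ is Lipschitz in the phase. Outside the closed $S$ sectors, $q$ is locally constant. Inside them, $\alpha'=w$. Hence $|w'|\le(1+c)|w|$ almost everywhere, and Gronwall's inequality gives the first claim. At a switching angle met within the phase we have $\alpha'=w$, which gives the second. ∎

**Definition 3.** A *radial arc* is a maximal nondegenerate subpath with constant $\psi$. A *turning point* is a junction, away from $O$, of two $E$ arcs whose controls are the ends of one flat side, at which the one-sided values of $\psi'$ are nonzero and of opposite signs.

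Along a radial arc, $v$ lies in the fixed chord $V\cap\{v_2=-c\sin\psi\}$. On an optimal path the arc must be traveled at constant nonzero velocity, using an end of this chord. It is therefore a single arc of type $S$, $E$ or $Z$. If $\Gamma=0$, the flat sides are parallel to the chord, so type $Z$ cannot occur.

Comparing a path with a scaled copy of itself gives the main restriction.

**Theorem 1.** *Let $\gamma$ be optimal and avoid $O$, except possibly at an endpoint. If $\gamma$ has a turning point, then it has no other turning point, no radial arc and no endpoint at $O$.*

**Theorem 2.** *An optimal path avoiding $O$ is a finite concatenation of radial arcs and of $S$ and $E$ arcs on which $\psi'$ is bounded away from zero. Any subpath without radial arcs and turning points has at most seven arcs.*

Both proofs are in the Appendix.

To locate the $Z$ arcs, let $\Gamma>0$ and introduce, on an angular sector,
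$$R=\rho e^{\psi\cot\Gamma},\qquad \Delta=\sigma+v_2\cos\Gamma-v_1\sin\Gamma\ge0 .$$
The quantity $\Delta$ vanishes exactly on the flat side joining $E_1^+$ and $E_2^-$. From (1),
$$-\dot R=F(\psi)-\frac{e^{\psi\cot\Gamma}}{\sin\Gamma}\,\Delta,\qquad F(\psi)=\frac{e^{\psi\cot\Gamma}}{\sin\Gamma}\bigl(\sigma-c\sin(\psi-\Gamma)\bigr).\tag{6}$$
So $F$ is the greatest rate at which $R$ can decrease. Its derivative is
$$\frac{dF}{d\psi}=\frac{e^{\psi\cot\Gamma}}{\sin^2\Gamma}\,(c^*-c\sin\psi).\tag{7}$$
This is the origin of the threshold. For $c\le c^*$ the rate is monotone in $\psi$. For $c>c^*$ it has a local maximum on the ray
$$\psi_*=\arcsin(c^*/c).$$

**Proposition 2.** *If an optimal path contains a $Z$ arc, then $\Gamma>0$ and $c>c^*$. The arc runs inward along the ray $\psi_*$ or outward along the ray $\psi_*+\pi$.*

*Proof.* We have already seen that $\Gamma>0$. After passing to the mirror path if necessary, assume $\Delta=0$ on the arc. Then $\alpha\equiv\Gamma-\pi/2$, and (4) shows that its ray $\psi_0$ satisfies $c\sin\psi_0=c^*$. On the arc $p_1=|p|\sin\Gamma$ is positive and $p_1'=0$. By (5) the motion is inward, so $F(\psi_0)>0$.

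Suppose $\cos\psi_0\le0$. By (7), $F(\psi)>F(\psi_0)$ for $\psi$ slightly greater than $\psi_0$. Near the ray, $\psi'$ is close to $m$ on $E_1^+$ and close to $-m$ on $E_2^-$. A short maneuver $E_1^+*E_2^-$ thus leaves the ray on that side and returns to it. By (6) it decreases $R$ faster than $Z$ does, contradicting optimality.

Hence $\cos\psi_0>0$. This gives $c>c^*$ and $\psi_0=\psi_*$. ∎

**Theorem 3.** *Any two points other than $O$ are joined by an optimal relaxed path with at most sixteen arcs, at most two of them of type $Z$. If $\Gamma=0$ or $c\le c^*$, this path is feasible.*

*Proof.* Suppose first that some optimal path avoids $O$. Choose such a path with as few radial arcs as possible.

If it has two, scale the part between them by $\lambda$, and lengthen or shorten the two radial arcs to reconnect the path. Their durations, and the total duration, are affine in $\lambda$. The total is minimal at $\lambda=1$, which is interior to the admissible range, so it is constant. The duration of each of the two radial arcs vanishes at some positive $\lambda$. Moving $\lambda$ until the first one vanishes contradicts our choice.

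By Theorem 1, the path therefore has at most one radial arc or turning point in total. Theorem 2 then bounds its number of arcs by $7+1+7$.

Next consider an optimal path ending at $O$. It has no turning point, by Theorem 1. If it has no radial arc, Theorem 2 applied to its initial subpaths shows that it has at most seven arcs. Otherwise take its first radial arc. By scaling,
$$T((\rho,\psi),O)=\rho f(\psi)\tag{8}$$
for some positive function $f$. This quantity decreases at unit rate along the path, so $\dot\rho=-1/f(\psi)$ on the radial arc. Prolonging that arc to $O$ is therefore optimal, and gives a path with at most eight arcs.

The mirror argument applies to paths leaving $O$. A path through $O$ can thus be chosen with at most sixteen arcs, at most two of them radial. The last claim follows from Proposition 2. ∎

## 4 Optimal paths for currents up to $c^*$

Below the threshold, the language of [1] needs at most one more arc.

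**Theorem 4.** *Let $\Gamma>0$ and $c\le c^*$. Every optimal path between points other than $O$ has one of the types*
$$E_1^+S^+E_2^+*E_1^-S^-,\qquad S^+E_1^+*E_2^-S^-E_1^-,\qquad S^+E_1^+*E_1^-S^-,$$
*with some arcs possibly missing. In the third type, the reversal takes place at $O$.*

*Proof.* Suppose first that the path avoids $O$. By (4),
$$g(\alpha)-c^*\le\alpha'\le g(\alpha)+c^*.$$
The lower bound vanishes at $\Gamma+\pi/2$ and the upper bound at $\Gamma+3\pi/2$. Since $g$ is Lipschitz, both the closed and the open interval between these angles are forward invariant.

Moreover, $\alpha$ cannot rest at a reversal angle. By (4), $\psi$ would then be constant and $v$ would be the midpoint of a flat side, contrary to Proposition 2. The path therefore consists of at most one forward phase followed by at most one backward phase.

At $\alpha=\phi_2$ we have $\alpha'\ge\sin\phi_2-c^*=m>0$. By Proposition 1, the forward phase is a consecutive part of $E_1^+S^+E_2^+$ or of $S^+E_1^+$. By mirror symmetry, the backward phase is a consecutive part of $E_2^-S^-E_1^-$ or of $E_1^-S^-$. The reversal between them is $E_2^+*E_1^-$ or $E_1^+*E_2^-$. This gives the first two types.

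Now consider an optimal path that reaches $O$ at time $t_f$. Take costates on $[0,t_f-1/j]$ with $|p(0)|=1$. Since the adjoint equations are linear, a subsequence converges to a costate on $[0,t_f)$.

We have $c\le c^*<\sigma$, so $H\ge(\sigma-c)|p|>0$ and $p$ is bounded. Then (5) yields
$$\rho|p|\cos\alpha=H(t_f-t)>0,$$
so we may take $|\alpha|<\pi/2$ throughout. Also $\int dt/\rho=\infty$, because $\rho\le2(t_f-t)$. Two ranges of $\alpha$ can now be excluded.

- On $(-\pi/2,\Gamma-\pi/2)$ we have $\alpha'\le\sigma(\sin\alpha+\cos\Gamma)<0$, and this bound decreases as $\alpha$ decreases. So $\alpha$ would reach $-\pi/2$.
- On $[\phi_2,\pi/2)$ we have $g(\alpha)=\cos(\alpha-\phi_2)\sin\alpha\ge\sin\phi_2$, hence $\alpha'\ge m$. So $\alpha$ would reach $\pi/2$.

The path is thus one forward phase made of $E_1^+$ and $S^+$. If its last arc is straight, that arc is radial, and so is the whole phase by Proposition 1. Hence the path has type $S^+E_1^+$, with one arc possibly missing. By mirror symmetry, paths leaving $O$ have type $E_1^-S^-$. ∎

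**Remark 2.** If also $c<|\sin\phi_1|$, the signs of $\alpha'$ at $\phi_1$ and $\phi_1+\pi$ are the same as in still water. The first two types then reduce exactly to the four-arc words of [1, Theorem 4].

## 5 Lower bound for currents above $c^*$

Until Theorem 6, assume $\Gamma>0$ and $c>c^*$. Put
$$x=\psi-\psi_*,\qquad \Phi=R/F(\psi_*),\qquad \ell=1+\dot\Phi .$$
Here $F(\psi_*)=e^{\psi_*\cot\Gamma}(\sigma\sin\Gamma+c\cos\psi_*)$ is positive, and by (7) it is a nondegenerate local maximum. By (6), we can fix a sector $|x|\le x_0$ in which
$$k(x^2+\Delta)\le\ell\le C(x^2+\Delta),\qquad |c\sin\psi-c^*|\le m/2 .\tag{9}$$
Every relaxed path from $A$ to $B$ in this sector satisfies
$$\text{duration}=\Phi(A)-\Phi(B)+\int\ell\,dt.\tag{10}$$
The integral vanishes only for the inward $Z$ motion on the ray $x=0$.

In the sector, $\psi'\ge m/2$ on $E_1^+$ and $\psi'\le-m/2$ on $E_2^-$. One of these arcs leads from $A$ to the ray in time at most $C\rho_A|x_A|$. Likewise, one leads from the ray to $B$ in time at most $C\rho_B|x_B|$. Suppose $\rho_A>\rho_B$, and that $|x_A|,|x_B|$ are sufficiently small compared with $1-\rho_B/\rho_A$. Then an inward $Z$ arc connects these two arcs, and (9) and (10) give
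$$T(A,B)\le\Phi(A)-\Phi(B)+C\bigl(\rho_A|x_A|^3+\rho_B|x_B|^3\bigr).\tag{11}$$

We first show that following $Z$ closely with few reversals wastes time.

**Proposition 3.** *Let $\zeta$ be an inward $Z$ motion on the ray $\psi_*$, defined on a nondegenerate compact interval and avoiding $O$. There are $\eta,\kappa>0$ with the following property. Every feasible path $\gamma$ on that interval with $\sup|\gamma-\zeta|\le\eta$ has positive excess. If $\gamma$ has at most $N$ reversals, its excess is at least $\kappa/(N+1)^2$.*

*Proof.* Write the interval as $[-2\tau,2\tau]$. In this proof constants may depend on $\zeta$, but not on $\gamma$, $N$ or small $\eta$. For small $\eta$, the path lies in the sector, with $\rho$ between two positive constants. Let $\varepsilon$ be its excess, and put
$$D(s)=\int_{-s}^{s}\ell\,dt .$$
Comparing (10) for $\gamma$ and $\zeta$ shows that $D(2\tau)\le C\eta$.

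*Step 1: $\varepsilon\ge D(\tau)/2$.* For $s\in[\tau,2\tau]$ we have $2s\le T(\gamma(-s),\gamma(s))+\varepsilon$. By (10), (11) and (9), for almost every such $s$,
$$D(s)\le\varepsilon+C\bigl(|x(-s)|^3+|x(s)|^3\bigr)\le\varepsilon+C\left(\frac{dD}{ds}\right)^{3/2}.$$
If $D(\tau)>2\varepsilon$, it follows that $d(D^{1/3})/ds\ge k$ almost everywhere on $[\tau,2\tau]$. Then $D(2\tau)\ge(k\tau)^3$, which is impossible for small $\eta$. This proves the step. Since $Z$ is not feasible, $D(\tau)>0$, and hence $\varepsilon>0$.

*Step 2: an interval $I$ of length $L$ without reversals has $\int_I\ell\,dt\ge kL^3$.* Suppose $\nu\ge0$ on $I$. Then
$$\Delta=\sigma+\nu\sin(\beta-\Gamma)\ge\sigma(1-\nu)+\nu\cos(\delta/2)\,(\beta-\phi_1).$$
Hence $|v_2-\sin\phi_1|\le C\Delta$. By (1) and (9), there are constants $a_1,a_2>0$ with
$$\dot x\ge a_1-a_2\Delta .$$
If $\int_I\Delta\,dt\ge a_1L/(6a_2)$, the claim follows from (9) and $L\le4\tau$. Otherwise, for every $t$ in the first third of $I$,
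$$x(t+2L/3)-x(t)\ge a_1L/2 .$$
So $x(t)^2+x(t+2L/3)^2\ge a_1^2L^2/8$. Integrating gives $\int_Ix^2\,dt\ge a_1^2L^3/24$, and (9) proves the claim.

If $\nu\le0$, the same computation gives $|v_2+\sin\phi_2|\le C\Delta$, and the argument applies to $-x$.

*Step 3.* Split $[-\tau,\tau]$ into at most $N+1$ intervals without reversals, of lengths $L_j$. By convexity,
$$2\varepsilon\ge D(\tau)\ge k\sum_jL_j^3\ge\frac{k(2\tau)^3}{(N+1)^2}.\qquad∎$$

The next result extends this estimate to all competing paths.

**Proposition 4.** *Suppose that $T$ is upper semicontinuous at $(Q_0,P_0)$ and that every optimal path from $Q_0$ to $P_0$ contains an inward $Z$ arc. Then there are $\kappa>0$ and a neighborhood of $(Q_0,P_0)$ in which no pair is joined by a feasible optimal path, and*
$$T_N(Q,P)\ge T(Q,P)+\frac{\kappa}{(N+1)^2}\qquad\text{for all }N\ge0.\tag{12}$$

*Proof.* Otherwise there are feasible paths $\gamma_j$ whose endpoints tend to $Q_0,P_0$ and which are either optimal, or have at most $N_j$ reversals and excess $\varepsilon_j$ with $(N_j+1)^2\varepsilon_j\to0$.

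By upper semicontinuity, the upper limit of their durations is at most $T(Q_0,P_0)$. A subsequence therefore converges uniformly to an optimal path from $Q_0$ to $P_0$. This path contains an inward $Z$ arc, which lies on the ray $\psi_*$ by Proposition 2. Apply Proposition 3 to a compact interior part of that arc. For large $j$, the corresponding subpath of $\gamma_j$ has greater excess than $\gamma_j$ itself, a contradiction. ∎

**Theorem 5.** *Let $\Gamma>0$ and $c^*<c<1$. There are $\kappa>0$ and a nonempty open set of pairs $(Q,P)$ for which no feasible optimal path exists and (12) holds.*

*Proof.* Take $Q_0$ and $P_0$ on the ray $\psi_*$, with $P_0$ slightly nearer to $O$. The $Z$ motion joins them in time $\Phi(Q_0)-\Phi(P_0)$. Ground speeds are less than two, so if the points are close enough, no path from $Q_0$ can leave the sector within that time. By (9) and (10), the $Z$ motion is the unique optimal path.

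Inequality (11) shows that $T$ is upper semicontinuous at $(Q_0,P_0)$. Proposition 4 now applies. ∎

The exponent in (12) is the right one, and no pair of endpoints is worse.

**Theorem 6.** *For every sensor of Section 2 and every $0<c<1$, there is $C$ such that*
$$T_N(Q,P)\le\bigl(1+C/N^2\bigr)\,T(Q,P)\qquad\text{for all }Q,P\ne O\text{ and }N\ge17 .$$

*Proof.* Take the path of Theorem 3. There is nothing to prove unless it contains a $Z$ arc. By Proposition 2 and mirror symmetry, it is enough to approximate an inward $Z$ arc on the ray $\psi_*$.

We claim that a piece from radius $r$ to radius $\bar r\in[0,r)$ can be replaced by two feasible arcs at an extra cost of at most $C(r-\bar r)^3/r^2$.

Starting at radius $r$, follow $E_1^+$ for time $ar$, with $a$ small, and return to the ray along $E_2^-$. The duration lies between $ar$ and $Car$, while $|x|\le Ca$ and $\Delta=0$. By (9) and (10), the extra cost is at most $Cra^3$. The relative decrease in radius is continuous in $a$ and lies between $ka$ and $Ca$. This proves the claim when $1-\bar r/r$ is below a fixed constant. For the remaining pieces, go through $O$ and use (3).

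Now let the whole $Z$ arc run from radius $r_1$ to radius $r_0$. Divide it into $n$ pieces at radii whose cube roots have equal spacing $\xi=(r_1^{1/3}-r_0^{1/3})/n$. Each piece has $(r-\bar r)^3/r^2\le27\xi^3$. The total extra cost is thus at most
$$Cn\xi^3\le\frac{C(r_1-r_0)}{n^2}\le\frac{2C\,T(Q,P)}{n^2}.$$
The resulting path has at most $14+4n$ arcs. Take $n=\lfloor(N-13)/4\rfloor$. ∎

Theorems 3, 5 and 6 together give the threshold.

**Corollary 1.** *Let $0<\delta\le\pi/2$, $0\le\Gamma\le\pi/2$ and $0<c<1$. The following are equivalent:*

1. *Any two points other than $O$ are joined by a fastest feasible path.*
2. *A finite language in the alphabet of [1] contains such a path for every such pair.*
3. *Either $\Gamma=0$ or $c\le\cos\Gamma\,\sin(\delta/2)$.*

**Remark 3.** For the pairs of Theorem 5, coming within $\varepsilon$ of the infimum takes $\Theta(\varepsilon^{-1/2})$ reversals as $\varepsilon\to0$. If each reversal is charged a small time $\mu$, minimizing $T_N+\mu N$ shows that the total penalty is $\Theta(\mu^{2/3})$. Under the hypotheses of Theorem 4, that penalty is at most $\mu$.

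## 6 Optimal paths from distant points

The endpoints in Theorem 5 lie near one ray. For side sensors, a second threshold decides when the lower bound holds from every direction.

**Theorem 7.** *Let $\phi_1>0$ and $0<c<\sin\phi_1$.*

1. *If $c\le\cos\Gamma$, every $E_1^+$ arc is optimal. Hence every goal is reached optimally, without reversals, from some arbitrarily distant starts.*
2. *If $c>\cos\Gamma$, there are $M,\kappa>0$ such that, whenever $\rho_Q\ge M\rho_P>0$, no fastest feasible path from $Q$ to $P$ exists, and*
$$T_N(Q,P)\ge T(Q,P)+\frac{\kappa\,\rho_Q}{(N+1)^2}\qquad\text{for all }N\ge0.$$

*Proof.* For $\cos b>0$, put $U_b=\Lambda_b/((1-c^2)\cos b)$. By (2), this is the time taken to reach $O$ with the control $v_b=(\cos b,\sin b)$. For an arbitrary control $v$, (1) gives
$$\dot U_b=-1+\frac{n_\psi\cdot(v_b-v)}{(1-c^2)\cos b},\qquad n_\psi=\bigl(1-c\cos(\psi+b),\,-c\sin(\psi+b)\bigr).\tag{13}$$
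As $\psi$ varies, $n_\psi$ describes the circle of radius $c$ about $(1,0)$. Its argument therefore fills the interval $J=[-\arcsin c,\arcsin c]$.

In case 1, $J\subset[\Gamma-\pi/2,\phi_1]$, which is the closed sector of $E_1^+$. So $\dot U_{\phi_1}\ge-1$ along every relaxed path, with equality on $E_1^+$. This proves optimality. Following $E_1^+$ backward in time from the goal makes $U_{\phi_1}$, and hence $\rho$, arbitrarily large.

In case 2 we have $\Gamma>0$ and $c>c^*$. We claim that every optimal path from a point $Q_0\ne O$ to $O$ contains an inward $Z$ arc.

Every feasible unit control has $|v_2|\ge\sin\phi_1>c$. So any radial arc has type $Z$, and by (8) it runs inward. Suppose there is no radial arc. By Theorems 1 and 2 the path has a last arc. This arc cannot be straight, since it would then be radial. It is thus an $E$ arc with some control $v_b$, and (2) forces $\cos b>0$.

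On this arc $|\psi'|\ge\sin\phi_1-c$ and $\int dt/\rho=\infty$, so it meets every ray. By (8), $T(\cdot,O)=U_b$ on the whole plane. Consequently $\dot U_b\ge-1$ for every control at every point other than $O$. By (13), $v_b$ maximizes the scalar product over $V$ with every direction in $J$.

However, $c>\cos\Gamma$ places $\Gamma-\pi/2$ in the interior of $J$, and the unique maximizers on its two sides are different. This contradiction proves the claim.

The arcs $E_1^\pm$ change $\psi$ in either direction with $|\psi'|\ge\sin\phi_1-c$. Together with (3), this shows that the function $f$ in (8) is Lipschitz. Also $T(Q,P)\le T(Q,O)+C\rho_P$. Hence $T$ is upper semicontinuous at every pair $(Q_0,O)$.

Apply Proposition 4 for each $Q_0$ on the unit circle. Compactness gives uniform constants $M$ and $\kappa$, and scaling completes the proof. ∎

For a sensor pointing exactly abeam, $\cos\Gamma=0$ and $\sin\phi_1=\cos(\delta/2)$. Case 2 then applies to arbitrarily weak currents.

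## 7 Conclusions and future work

For an off-center sensor and a uniform current slower than the vehicle, the finite-language theorem of [1] extends exactly up to the speed $\cos\Gamma\,\sin(\delta/2)$. Beyond that speed one relaxed letter is necessary and sufficient, and replacing it by $N$ reversals has a worst-case cost of order $N^{-2}$.

We have not shown that the bounds of five and sixteen arcs are minimal, nor computed the partition of the plane by optimal words. Nonuniform currents and a bounded turning rate are natural next cases.

## Appendix

### A.1 Proof of Theorem 1

Let the turning point occur at time $t_1$, from an arc $X$ to an arc $Y$. Let $\alpha_0$ be the reversal angle between their sectors. Suppose that $t_2\ne t_1$ is another turning point, an interior time of a radial arc, or an endpoint at $O$.

For every $\lambda>1$ sufficiently close to one, there are times $s_j,\bar s_j$ close to $t_j$ such that
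$$\gamma(s_j)=\lambda\gamma(\bar s_j),\qquad j=1,2 .$$
This is immediate on a radial arc. At $O$, take both times equal to $t_2$. At a turning point, the two branches meet the same nearby rays. The ratio of their radii is continuous and tends to one at the turning point. It differs from one elsewhere, because $\gamma$ is injective. It therefore takes the value $\lambda$ or $1/\lambda$ on a nearby ray. In this case $s_j$ and $\bar s_j$ lie on opposite sides of $t_j$.

The optimal paths $\gamma$ and $\gamma_\lambda$ thus visit two common points in the same order. Their portions between these points are both optimal, so they take equal times. Exchanging the portions produces two optimal paths.

Near $\gamma(s_1)$, one of the new paths follows $\gamma$ up to $s_1$ and then $\lambda\gamma$ from $\bar s_1$. The other follows $\lambda\gamma$ up to $\bar s_1$ and then $\gamma$ from $s_1$. Since $t_1$ lies between $s_1$ and $\bar s_1$, one of them contains
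$$X*Y*X*Y,$$
with all three junctions as close to $\gamma(t_1)$ as we wish.

Apply the maximum principle to this subpath. At each junction its costate angle is $\alpha_0$, so $\alpha'=g(\alpha_0)+c\sin\psi$ there. One of the orders $X*Y$ and $Y*X$ requires $\alpha'\ge0$, and the other requires $\alpha'\le0$. If $g(\alpha_0)+c\sin\psi(t_1)\ne0$, this is a contradiction.

If instead $g(\alpha_0)+c\sin\psi(t_1)=0$, consider the middle junction of the new subpath. It is a turning point on a nearby but different ray. The zeros of $g(\alpha_0)+c\sin\psi$ are isolated, so this expression is nonzero there. The subpath has two further turning points, which contradicts the case just proved. ∎

### A.2 Proof of Theorem 2

If $\Gamma=0$, the whole path is one phase, and the first claim follows from Proposition 1.

Let $\Gamma>0$, and let $B$ be the closed set of times at which $\alpha$ is a reversal angle. Times in $B$ with $\alpha'\ne0$ are isolated in $B$.

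Consider $t_0\in B$ with $\alpha(t_0)=\alpha_0$ and $\alpha'(t_0)=0$. Choose an interval $I$ around $t_0$ on which:

- $\alpha$ stays in the interior of the union of the two closed sectors adjacent to $\alpha_0$;
- the quantity $y=g(\alpha_0)+c\sin\psi$ satisfies $|y|<m$;
- $y$ vanishes only when $\psi=\psi(t_0)$.

On the two sides of $\alpha_0$ we have $\psi'=y\pm m$, and these values have opposite signs. So every interior time in $B\cap I$ with $y\ne0$ is a turning point. There is at most one, by Theorem 1. We may therefore shrink $I$ so that $\psi=\psi(t_0)$ on all of $B\cap I$.

A phase with both ends in $B\cap I$ would be a single $E$ arc with $\psi'\ne0$ and with the same $\psi$ at both ends. This is impossible. Hence $B\cap I$ is a point or an interval on which $\psi$ is constant.

By compactness, $B$ has finitely many components, so there are finitely many phases. Proposition 1 gives the first claim.

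Now take a subpath without radial arcs and turning points. The sign of $\psi'$ is constant in each phase. A change of sign between two phases would be a turning point, so $\psi'$ has one sign throughout. By Remark 1, $\alpha$ crosses a switching angle transversally in that same direction at every change of letter.

Suppose there are seven changes of letter. Between the first and the seventh, $\alpha$ moves by $2\pi$, so it moves by more than $2\pi$ on a slightly larger interval. There are then times $t<\bar t$ with
$$\cos\alpha(t)<0<\cos\alpha(\bar t),$$
contradicting (5). Thus there are at most six changes of letter, and at most seven arcs. ∎
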